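\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{Normalized Subgradient Gliding for Continuous Semialgebraic Functions: Criticality without Lipschitz or Growth Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the subgradient method on nonconvex semialgebraic functions assume local Lipschitz continuity. We show that continuity is enough. For every continuous semialgebraic function, every bounded run of the normalized subgradient method with step lengths $R/\sqrt s$ has convergent objective values and only critical accumulation points. The same holds for the subgradient gliding method on a compact convex semialgebraic set with nonempty interior, provided that its projection keeps a margin proportional to the step length. Here a point is critical if no Lipschitz vector field gives uniform descent near it. This agrees with Clarke criticality wherever the function is locally Lipschitz, and there are only finitely many critical values. No growth condition is imposed on the subgradients: in both settings we prove that the harmonic mean of their norms over iterations $t+1,\dots,2t$ is $\mathcal O(\sqrt t/\log t)$. The proofs rest on a Helmholtz decomposition adapted to Lipschitz stratifications, and on a potential with logarithmically large curvature across the singular set. Planar examples show that the theorem fails for step lengths $s^{-\gamma}$ with $\gamma>1/2$, fails without the margin, and fails if Clarke criticality is required at non-Lipschitz points.
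\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\X}f(x),
\]
where $\X\subset\R^n$ is a compact convex semialgebraic set with nonempty interior and $f:\X\to\R$ is continuous and semialgebraic. These are our standing assumptions; $f$ need not be convex or locally Lipschitz. Penalties $\sum_i|x(i)|^r$ with rational $0<r<1$ and the spectral abscissa of a matrix are typical members of this class.

Set $f=+\infty$ outside $\X$. We write $\partial f$ and $\partial^\infty f$ for the limiting and horizon subdifferentials \cite{RW}, and $\partial^cf=\overline{\rm conv}(\partial f+\partial^\infty f)$ for the Clarke subdifferential. Starting from $x_1\in{\rm int}(\X)$, we study the iteration
\begin{equation}\label{method}
\left\{\begin{aligned}
y_{s+1}&=x_s-h_su_s,\\
z_{s+1}&=\argmin_{x\in\X_s}\|x-y_{s+1}\|,\qquad \X_s=x_1+(1-\kappa h_s)(\X-x_1),\\
x_{s+1}&=(1-\beta_s)x_s+\beta_sz_{s+1}.
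\end{aligned}\right.
\end{equation}
The step lengths $h_s$ are positive, the gliding step sizes satisfy $0<\beta\le\beta_s\le1$, and $\kappa\ge0$ is the \emph{margin}. When $\kappa>0$ we require that $h_s$ be nonincreasing and $\kappa h_1<1$. Thus $x_s\in\X_s$ for all $s$.

The direction is $u_s=g_s/\|g_s\|$ for an arbitrary nonzero $g_s\in\partial^cf(x_s)$. We also allow any unit vector $u_s\in\partial^\infty f(x_s)$, and then read $\|g_s\|=\infty$. Put
\[
a_s=1/\|g_s\|,\qquad \alpha_s=h_sa_s .
\]
One of the sets $\partial f(x)$ and $\partial^\infty f(x)\setminus\{0\}$ is always nonempty \cite[Chapter 8]{RW}. Hence a direction is available unless $0\in\partial f(x_s)$, and we consider only infinite runs.

With $\kappa=0$ and $\beta_s<1$, \eqref{method} is the subgradient gliding method (SGM) of Zhu, Zhang and Xia \cite{ZZX}, with subgradient step size $\alpha_s$. The \emph{unconstrained method} is $x_{s+1}=x_s-h_su_s$ for a function $f:\R^n\to\R$.

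\subsection{Recent Advances on Subgradient Methods}

For convex objectives, normalized steps have long been known to tolerate large subgradients \cite{Shor,Nesterov}, and rates without Lipschitz continuity were obtained in \cite{Renegar,Grimmer}. The step sizes
\begin{equation}\label{rules}
\alpha_s=\frac{R}{\|g_s\|\sqrt s}\qquad\text{and}\qquad
\alpha_s=\frac{R}{s^{\mu/2}\max_{j\le s}\|g_j\|j^{(1-\mu)/2}}\quad(0\le\mu\le1)
\end{equation}
come from \cite{Nesterov} and \cite{XZZ}, respectively. With the second rule, the bound in \cite{ZZX} gives convergence of SGM on a convex problem whenever $\|g_s\|=o(\sqrt s)$. That paper asks how far such growth conditions can replace Lipschitz continuity, and names the nonconvex case as a direction for future work.

For nonconvex objectives, the basic result is due to Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL}. On a \emph{locally Lipschitz} semialgebraic (more generally, tame) function, bounded subgradient sequences with suitable steps have convergent values and Clarke critical accumulation points. Later work treats automatic differentiation \cite{BP}, convergence of the iterates and rates \cite{LaiSong,CS}, and normalized steps \cite{Josz}. Lai and Song \cite{LaiSong} brought Lipschitz stratifications into this subject. These results keep the local Lipschitz assumption. Beyond it, guarantees are known for other algorithms, such as proximal methods \cite{ABS} and gradient sampling on directionally Lipschitz functions \cite{BurkeLin}. We know of no earlier theorem for explicit subgradient steps on all continuous semialgebraic functions.

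\subsection{The Role of the Lipschitz Assumption}

The usual proof compares the iterates with a differential inclusion \cite{BHS,DDKL}. Without a local bound on the subgradients, that comparison loses the relevant information.

\begin{example}\label{valley}
Let $f(p,q)=p+\sqrt{|q-p^2|}$. Near the parabola $q=p^2$, the normalized gradients approach its two unit normals. Every point of the parabola is therefore an equilibrium of the convexified normalized flow. Moreover, the gradients in any ball centered on the parabola have the whole plane as their convex hull. Yet $f$ decreases at unit rate along the vector field $-(1,2p)$.
\end{example}

In such a valley the iterates bounce between the walls. Each step makes useful progress of order $\alpha_s$, while curvature causes errors of order $h_s^2$. Since $\alpha_s/h_s$ can be arbitrarily small, it is not clear which effect wins. We use the following notion of criticality, under which Example \ref{valley} has no critical point.

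\begin{definition}\label{critical}
A \emph{descent field} at $\bar x\in\X$ is a Lipschitz map $W:\X\to\R^n$ such that $\ip{W(x)}{g}\ge1$ for all $x\in\X$ near $\bar x$ and all $g\in\partial f(x)$. The point $\bar x$ is \emph{critical} if it has no descent field. The same definition applies to functions on $\R^n$.
\end{definition}

By taking limits and convex combinations, a descent field satisfies, for $x$ near $\bar x$,
\begin{equation}\label{descent}
\ip{W(x)}{\cdot}\ge1\ \text{ on }\partial^cf(x),\qquad \ip{W(x)}{\cdot}\ge0\ \text{ on }\partial^\infty f(x).
\end{equation}
Section \ref{discussion} shows that $\bar x$ is critical exactly when $0\in\partial^cf(\bar x)$, if $f$ is convex or is Lipschitz on $\X$ near $\bar x$. Lemma \ref{tests} shows that $f$ always has finitely many critical values.

\subsection{Our Contributions: Convergence under Continuity Alone}

\begin{theorem}[Main theorem]\label{main}
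Suppose that $h_s\to0$ and $\sum_sh_s^2\log(1/h_s)=\infty$; for instance, $h_s=R/\sqrt s$. Let $(x_s)$ be either
\begin{description}
\item[(a)] a run of \eqref{method} with $\kappa>0$, under the standing assumptions; or
\item[(b)] a bounded run of the unconstrained method on a continuous semialgebraic $f:\R^n\to\R$.
\end{description}
Then $f(x_s)$ converges, and every accumulation point of $(x_s)$ is critical.
\end{theorem}

The method is deterministic, the subgradients may be chosen adversarially, and the step lengths need no information about $f$. The paper has three parts.

\textit{Limits of the method:} Section \ref{worst} shows that the exponent $1/2$ in $h_s=R/\sqrt s$ cannot be increased. It also shows that the margin cannot be dropped and that Clarke criticality can fail.

\textit{Convergence under subgradient growth:} Section \ref{local} proves that every Lipschitz vector field is the sum of a Lipschitz gradient field and a field tangent to a given Lipschitz stratification. This supplies local Lyapunov functions. Section \ref{growth} uses them to extend the criterion $\|g_s\|=o(\sqrt s)$ from convex to continuous semialgebraic functions, with no margin needed.

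\textit{Removal of the growth condition:} Section \ref{automatic} proves that, in cases (a) and (b), all sufficiently late blocks of iterations satisfy
\[
\sum_{s=m}^th_s^2\log\frac1{h_s}\le C\Big(1+\sum_{s=m}^t\alpha_s\Big).
\]
So the useful progress always dominates the curvature errors.

\section{Worst-Case Behavior of Normalized Steps}\label{worst}

In this section the iterates are planar and are written $x_s=(p_s,q_s)$.

\begin{theorem}[Failure of short steps]\label{short}
Suppose that $\sum_sh_s^r<\infty$ for some $0<r<2$. Then the unconstrained method has a bounded run on a continuous semialgebraic function without critical points.
\end{theorem}

\begin{proof}
Increase $r$ so that it is rational and lies in $(1,2)$. Let $f(p,q)=\varepsilon p+|q|^{2-r}$ with $\varepsilon>0$. The constant $(1/\varepsilon,0)$ is a descent field everywhere. Start from $(0,h_1)$, and use $u_s=(0,1)$ when $q_s=0$. Then $|q_s|\le\max_jh_j$. For small $\varepsilon$ we have
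\[
|u_s(2)|\ge\tfrac12,\qquad |u_s(1)|\le\frac{\varepsilon}{2-r}|q_s|^{r-1}.
\]
If $|q_s|\ge h_s$, then $|q_{s+1}|\le|q_s|-h_s/2$. Otherwise $|q_{s+1}|\le h_s$. In both cases
\[
h_s|q_s|^{r-1}\le2\big(|q_s|^r-|q_{s+1}|^r\big)+3h_s^r .
\]
Summation gives $\sum_s|p_{s+1}-p_s|<\infty$.
\end{proof}

\begin{theorem}[Failure without a margin]\label{margin}
Let $\X=[-1,1]\times[0,1]$, $f(p,q)=p+\sqrt q$, $\kappa=0$, $\beta_s=1/2$ and $h_s=R/\sqrt s$. For all small $q_1>0$, the run from $(0,q_1)$ converges to a point that is not critical.
\end{theorem}

\begin{proof}
If $0<q_s\le\min\{1/4,h_s/2\}$ and $|p_s|<1$, then $u_s(2)\ge1/2$ and $0\le u_s(1)\le2\sqrt{q_s}$. The projection lands on $q=0$, so $q_{s+1}=q_s/2$ and $|p_{s+1}-p_s|\le R\sqrt{q_s}$. By induction, $|p_s|\le4R\sqrt{q_1}<1$ for all $s$, and the run converges. The constant $(1,0)$ is a descent field at its limit.
\end{proof}

\begin{theorem}[Failure of Clarke criticality]\label{clarke}
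Let $f(p,q)=p+|q|^{1/3}(1+\varrho^{1/3})$, where $\varrho=\max\{-p,0\}+|q|$. Then $0\notin\partial^cf(0)$. If $h_s=(s+s_0)^{-1/2}$ with $s_0$ large, the unconstrained method has a run that converges to the origin.
\end{theorem}

\begin{proof}
For $pq\ne0$ and $\varrho\le1$, the derivative $f_q$ has the sign of $q$, and
\[
\tfrac13|q|^{-2/3}\le|f_q|\le|q|^{-2/3},\qquad
f_p=1-\tfrac13\mathbf 1_{\{p<0\}}|q|^{1/3}\varrho^{-2/3},\qquad |f_p/f_q|\le4|q|^{1/3}.
\]
On the axis $q=0$, the regular subgradients form the line $\{1\}\times\R$. Hence $\partial f(0)=\{1\}\times\R$ and $\partial^\infty f(0)=\{0\}\times\R$, which proves the first claim.

Start from $(0,h_1)$. Use $u_s=(0,1)$ when $q_s=0$, and otherwise use the gradient, taken from the right when $p_s=0$. We show by induction that $|q_s|\le2h_s$ and $p_s\ge-h_s$.

These bounds give $|u_s(2)|\ge0.9$ for large $s_0$, so $|q_{s+1}|\le1.1h_s\le2h_{s+1}$. Call $s$ \emph{wide} if $|q_s|\ge0.4h_s$. Since $|q_s|+|q_{s+1}|\ge0.9h_s$, one of any two consecutive indices is wide. The derivative formulas give absolute constants $c,C>0$ such that:
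\begin{itemize}
\item $p_{s+1}-p_s\ge-Ch_s^{5/3}$ always;
\item $p_{s+1}-p_s\ge ch_s^{4/3}$ if $p_s<0$ and $s$ is wide;
\item $p_{s+1}\le p_s$ if $p_s\ge0$, and $p_{s+1}-p_s\le-ch_s^{5/3}$ if moreover $s$ is wide.
\end{itemize}
In particular $p_2\ge-h_2$. If $p_s\ge0$ or $p_{s+1}\ge0$, then $p_{s+2}\ge-2Ch_s^{5/3}\ge-h_{s+2}$. Otherwise $p_{s+2}\ge-h_s+\frac c2h_s^{4/3}\ge-h_{s+2}$, because $h_s-h_{s+2}\le h_s^3$. This closes the induction.

Finally, $\sum_sh_s^{5/3}=\infty$, so $p_s<0$ infinitely often. The sequence increases only from negative values, and then by at most $h_s$. Therefore $x_s\to0$.
\end{proof}

\section{Local Potentials for Semialgebraic Functions}\label{local}

\subsection{Tools from Semialgebraic Geometry}

We use the standard facts on semialgebraic sets \cite{BCR,vdDM}: decomposition into $C^1$ cells, triangulation, uniform finiteness in families, Sard's theorem, at most polynomial growth of functions of one variable, and H\"older continuity of continuous maps on compact sets. We also need five published results. Constants denoted by $C$ or hidden in $\mathcal O(\cdot)$ may depend on the sets, functions and fields that have been fixed. They never depend on the point, scale or iteration under consideration.

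\begin{description}
\item[(T1) Projection formula \cite{BDLS}.] There is a finite partition $\mathcal M$ of $\X$ into semialgebraic $C^1$ manifolds on which $f$ is $C^1$, with the following property. For $x\in M\in\mathcal M$, orthogonal projection onto $T_xM$ sends $\partial^cf(x)$ into $\{\nabla_Mf(x)\}$ and $\partial^\infty f(x)$ to $\{0\}$. Here $\nabla_M$ is the gradient along $M$.

\item[(T2) Lipschitz stratifications \cite{Mostowski,Par88,Par94,NV}.] Let $Z\subset\R^N$ be compact and semialgebraic. Fix finitely many semialgebraic subsets of $Z$, one of which is a singleton. There are closed semialgebraic sets $\emptyset\ne Z^0\subset Z^1\subset\dots\subset Z^d=Z$ such that $Z^0$ is finite and each $Z^j\setminus Z^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. The connected components of these manifolds and the points of $Z^0$ are the \emph{strata}, and each given subset is a union of strata. A vector field is \emph{tangent} if its value at each point is tangent to the stratum through that point. The key property is this: if $A$ is closed and $Z^{j-1}\subset A\subset Z^j$ with $j\ge1$, then every $L$-Lipschitz tangent field on $A$ extends to a $CL$-Lipschitz tangent field on $Z$.

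\item[(T3) Normally embedded pieces \cite{Kurdyka,BM}.] A compact semialgebraic set is a finite union of compact semialgebraic pieces, in each of which any two points $p,q$ are joined by a path of length at most $C\|p-q\|$.

\item[(T4) Whitney extension \cite{Stein}.] Let $A\subset\R^N$ be compact, and let $G:A\to\R^N$ be Lipschitz with $|\ip{G(p)}{q-p}|\le C\|p-q\|^2$ on $A$. Then there is $\Phi\in C^{1,1}(\R^N)$ with $\Phi=0$ and $\nabla\Phi=G$ on $A$.

\item[(T5) Lipschitz selection \cite{FS}.] Let $\Gamma$ assign a nonempty compact convex subset of $\R^N$ to each point of a metric space. If $\Gamma$ has an $L$-Lipschitz selection on every subset of at most $2^N$ points, then it has a Lipschitz selection on the whole space.
\end{description}

For $x\in M\in\mathcal M$, define
\[
\D(x)=\big\{(u,a)\in\R^n\times[0,\infty):\ \ip vu=a\ip v{\nabla_Mf(x)}\ \text{ for all }v\in T_xM\big\}.
\]
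By (T1), $(u_s,a_s)\in\D(x_s)$, and $(g,1)\in\D(x)$ for $g\in\partial f(x)$. Every vector $\nu$ in the normal cone $N_\X(x)$ lies in $\partial^\infty f(x)$ \cite[Chapter 8]{RW}, so $(\nu,0)\in\D(x)$ too.

From now on $N=n+1$, and $\R^n$ is identified with $\R^n\times\{0\}\subset\R^N$. Estimates of the next kind go back to Parusi\'nski \cite{Par94}. We derive the version we need from (T2).

\begin{lemma}\label{adapt}
Take finitely many semialgebraic $C^1$ manifolds $M\subset\X$, each with a semialgebraic $C^1$ function $\xi_M:M\to\R$. There is a compact set $Z\supset\X$ in $\R^N$, stratified as in (T2), such that $\X$ and each $M$ are unions of strata and
\[
|\ip{V(x)}{\nabla_M\xi_M(x)}|\le C\Lip(V)\,|\xi_M(x)|\qquad(x\in M)
\]
for every Lipschitz tangent field $V$ on $Z$.
\end{lemma}

\begin{proof}
Fix $M$ and $\xi=\xi_M$. Let $\zeta\ge0$ be a semialgebraic $C^1$ function on $\R^n$ whose zero set is the closed set $\overline M\setminus M$ \cite{vdDM}. The sets $M\cap\{\zeta\ge t\}$ are compact for $t>0$. Hence $|\xi|+\|\nabla_M\xi\|\le C\zeta^{-e}$ on $M$ for some integer $e\ge1$. The functions $\eta=\zeta$ and $\eta=\zeta^{e+1}\xi$ are therefore bounded on $M$ and have bounded gradients along $M$.

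Let $Z$ be the union of $\X$ and the closures of the graphs of all these functions $\eta$ over their manifolds. Apply (T2) with the graphs, the manifolds $M$, the set $\X$ and a point as the given subsets. For $x\in M$, tangency gives
\[
V(x,0)=(w,0),\qquad V(x,\eta(x))=\big(w',\ip{w'}{\nabla_M\eta(x)}\big),\qquad w,w'\in T_xM.
\]
These two vectors differ by at most $\Lip(V)|\eta(x)|$. Since $\nabla_M\eta$ is bounded, $|\ip w{\nabla_M\eta}|\le C\Lip(V)|\eta|$. Apply this to both choices of $\eta$ in the identity
\[
\zeta^{e+1}\nabla_M\xi=\nabla_M(\zeta^{e+1}\xi)-(e+1)\zeta^e\xi\,\nabla_M\zeta,
\]
and divide by $\zeta^{e+1}>0$.
\end{proof}

\subsection{A Stratified Helmholtz Decomposition}

Fix a stratification as in (T2). Let $P_p$ be the orthogonal projection onto the tangent space of the stratum through $p$, and let $Q_p=I-P_p$.

For $p\in Z^j\setminus Z^{j-1}$ with $j\ge1$, extend the fields that vanish on $Z^{j-1}$ and equal the columns of $P_p$ at $p$. This gives a matrix field $B_p$ on $Z$ with tangent columns and
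\begin{equation}\label{frame}
B_p(p)=P_p,\qquad \Lip(B_p)\le C/\dist(p,Z^{j-1}).
\end{equation}
For $p\in Z^0$ put $B_p=0$.

List $E_0=Z^0$, then the pieces of $Z^1$ given by (T3), then those of $Z^2$, and so on. Call the resulting sets $E_0,\dots,E_L$, and put
\[
A_l=E_0\cup\dots\cup E_l,\quad \delta_l=\dist(\cdot,A_l),\qquad A_{-1}=\emptyset,\quad\delta_{-1}\equiv2.
\]
If $l\ge1$ and $E_l$ is a piece of $Z^j$, then $Z^{j-1}\subset A_{l-1}\subset A_l\subset Z^j$.

\begin{lemma}\label{flat}
For $p\in E_l\setminus A_{l-1}$ and $q\in E_l$,
\[
\|Q_p-Q_q\|\le\frac{C\|p-q\|}{\delta_{l-1}(p)},\qquad \|Q_p(q-p)\|\le\frac{C\|p-q\|^2}{\delta_{l-1}(p)}.
\]
\end{lemma}

\begin{proof}
The case $l=0$ holds because $Z^0$ is finite. For $l\ge1$, join $p$ to $q$ in $E_l$ by a path $\sigma$ of length at most $C_0\|p-q\|$. If $C_0\|p-q\|\ge\delta_{l-1}(p)$, both bounds are trivial. Otherwise the path stays in the manifold $Z^j\setminus Z^{j-1}$. At each point $x$ of the path, the projections $P_x$ and $P_p$ have equal rank, so
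\[
\|Q_x-Q_p\|=\|Q_xP_p\|=\|Q_x(B_p(p)-B_p(x))\|\le C\|x-p\|/\delta_{l-1}(p).
\]
Taking $x=q$ gives the first bound. The second follows from $Q_p(q-p)=\int(Q_p-Q_\sigma)\dot\sigma$.
\end{proof}

\begin{theorem}[Stratified Helmholtz decomposition]\label{helmholtz}
For every Lipschitz field $W:Z\to\R^N$ there is $\Phi\in C^{1,1}(\R^N)$ such that $W-\nabla\Phi$ is tangent.
\end{theorem}

\begin{proof}
We subtract Lipschitz gradients so as to make $W$ tangent on $A_0,A_1,\dots,A_L=Z$ in turn. On the finite set $A_0$ this is immediate.

Suppose that $W$ is tangent on $A_{l-1}$. By (T2), its restriction to $A_{l-1}$ extends to a Lipschitz tangent field $V$. The field $F=W-V$ is Lipschitz and vanishes on $A_{l-1}$, so $\|F\|\le C\delta_{l-1}$. Define
\[
G(p)=Q_pW(p)=Q_pF(p)\qquad(p\in A_l).
\]
We check the hypotheses of (T4) for $p,q\in A_l$. If one of the points lies in $A_{l-1}$, then $\|G(p)\|+\|G(q)\|\le C\|p-q\|$, which suffices. Otherwise both lie in $E_l\setminus A_{l-1}$, and Lemma \ref{flat} gives
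\begin{align*}
\|G(p)-G(q)\|&\le\|Q_p-Q_q\|\,\|F(p)\|+\|F(p)-F(q)\|\le C\|p-q\|,\\
|\ip{G(p)}{q-p}|&=|\ip{F(p)}{Q_p(q-p)}|\le C\|p-q\|^2.
\end{align*}
Hence $G=\nabla\Phi$ on $A_l$ for some $\Phi\in C^{1,1}$, and $W-\nabla\Phi$ is tangent on $A_l$.
\end{proof}

\begin{corollary}\label{replace}
Let $\bar x\in\X$ and let $W:\X\to\R^n$ be Lipschitz. There is $\Phi\in C^{1,1}(\R^n)$ with $\nabla\Phi(\bar x)=W(\bar x)$ and
\[
|\ip{W(x)-\nabla\Phi(x)}u|\le Ca\,|f(x)-f(\bar x)|\qquad\big(x\in\X,\ (u,a)\in\D(x)\big).
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{adapt} to the manifolds in $\mathcal M$ with $\xi_M=f-f(\bar x)$, together with the manifold $\{\bar x\}$. Extend $W$ to a Lipschitz field on $Z$ and apply Theorem \ref{helmholtz}. The tangent field $W-\nabla\Phi$ vanishes at $\bar x$ and satisfies the estimate of Lemma \ref{adapt}. Restrict $\Phi$ to $\R^n$.
\end{proof}

\begin{lemma}\label{tests}
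There is a finite partition $\mathcal S$ of $\X$ into semialgebraic $C^1$ manifolds on which $f$ is $C^1$, with the following property. For $\bar x\in S\in\mathcal S$ and $v\in T_{\bar x}S$, there is $\Phi\in C^{1,1}(\R^n)$ with $\nabla\Phi(\bar x)=v$ and
\begin{equation}\label{test}
\ip{\nabla\Phi(x)}u=a\big(\ip v{\nabla_Sf(\bar x)}+o(1)\big)\quad\text{as }x\to\bar x\text{ in }\X,
\end{equation}
uniformly over $(u,a)\in\D(x)$. In particular, $f$ has finitely many critical values.
\end{lemma}

\begin{proof}
We partition an arbitrary semialgebraic subset of $\X$ by induction on its dimension. Split it into $C^1$ cells on which $f$ is $C^1$, and let $S$ be a cell of dimension $j$. For $j=0$, take $\Phi=0$.

For $j\ge1$, the cell is a graph over an open subset of a coordinate subspace. So $f|_S$ extends to a semialgebraic $C^1$ function $\tilde f$ on an open semialgebraic set $O\supset S$. Apply Lemma \ref{adapt} to the manifolds $M\cap O$, $M\in\mathcal M$, with the function $f-\tilde f$, and to $S$ with the zero function.

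If $\bar x\in S\setminus Z^{j-1}$, the stratum through $\bar x$ is open in $S$. The field $W=B_{\bar x}v$ is then tangent and $W(\bar x)=v$. For $x\in M\cap O$ and $(u,a)\in\D(x)$,
\[
\ip{W(x)}u=a\ip{W(x)}{\nabla_Mf(x)}=a\big(\ip{W(x)}{\nabla\tilde f(x)}+\mathcal O(|f(x)-\tilde f(x)|)\big).
\]
By continuity of $f$, the bracket tends to $\ip v{\nabla_Sf(\bar x)}$. Corollary \ref{replace} replaces $W$ by a gradient. We keep the manifold $S\setminus Z^{j-1}$, and treat $S\cap Z^{j-1}$ by induction.

If $\nabla_Sf(\bar x)\ne0$, choose $v$ with $\ip v{\nabla_Sf(\bar x)}=2$. Then $\nabla\Phi$ is a descent field at $\bar x$. Every critical value of $f$ is thus a critical value of some $f|_S$, and these are finite in number by Sard's theorem.
\end{proof}

\section{Subgradient Gliding Method under Subgradient Growth}\label{growth}

We first record the geometry of one step. Put $d_s=z_{s+1}-x_s$ and $\nu_s=y_{s+1}-z_{s+1}$, and define $b_s\in\X$ by $z_{s+1}=x_1+(1-\kappa h_s)(b_s-x_1)$. Since $x_s\in\X_s$, the properties of the projection give
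\begin{equation}\label{step}
d_s=-h_su_s-\nu_s,\quad \|d_s\|,\|\nu_s\|\le h_s,\quad \nu_s\in N_\X(b_s),\quad \|b_s-z_{s+1}\|\le\kappa h_s\diam\X.
\end{equation}

\begin{theorem}\label{conditional}
Let $(x_s)$ be a run of \eqref{method} with any margin $\kappa\ge0$. Assume:
\begin{description}
\item[(G1)] $h_s\to0$ and $\sum_s\alpha_s=\infty$;
\item[(G2)] for each $\varepsilon>0$ there is $s_0$ such that $\sum_{s=m}^th_s^2\le\varepsilon\big(1+\sum_{s=m}^t\alpha_s\big)$ whenever $t\ge m\ge s_0$.
\end{description}
Then $f(x_s)$ converges, and every accumulation point of $(x_s)$ is critical.
\end{theorem}

The proof uses an interpolated path, as in \cite{BHS,DDKL}. This path need not have bounded speed, so we control it through the potentials of Section \ref{local}. We also need an elementary lemma.

\begin{lemma}\label{monotone}
Let $\varphi$ be continuous on an interval that is partitioned into finitely many sets. Suppose that for each set $J$ of the partition and each $\tau_0\in J$, we have $\varphi(\tau)-\varphi(\tau_0)\le o(\tau-\tau_0)$ as $\tau\downarrow\tau_0$ within $J$. Then $\varphi$ is nonincreasing.
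\end{lemma}

\begin{proof}
Otherwise $\varphi_\varepsilon(\tau)=\varphi(\tau)-\varepsilon\tau$ satisfies $\varphi_\varepsilon(p)<\varphi_\varepsilon(q)$ for some $p<q$ and $\varepsilon>0$. For each level $c$ strictly between these values, let $\tau_c$ be the last time in $[p,q]$ at which $\varphi_\varepsilon=c$. Then $\varphi_\varepsilon>c$ on $(\tau_c,q]$. By the hypothesis, $\tau_c$ must be isolated from the right in its set $J$. A subset of $\R$ has only countably many such points, whereas there are uncountably many levels $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conditional}]
Let $\Delta_s=\beta_s\alpha_s+h_s^2$, $\tau_1=0$ and $\tau_{s+1}=\tau_s+\Delta_s$. Then $\tau_s\to\infty$. Let $X(\tau)$ be the piecewise linear path with $X(\tau_s)=x_s$, and put $\theta(\tau)=h_s^2/\Delta_s\le1$ on $[\tau_s,\tau_{s+1})$. By (G1), (G2) and $\beta_s\ge\beta$,
\begin{equation}\label{theta}
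\int_\tau^{\tau+T}\theta\to0\quad(\tau\to\infty)\qquad\text{for every }T>0.
\end{equation}
For $\Phi\in C^{1,1}$ and $\tau\in(\tau_s,\tau_{s+1})$, \eqref{step} gives
\begin{equation}\label{ito}
\frac d{d\tau}\Phi(X(\tau))=-\frac{\beta_s}{\Delta_s}\Big(h_s\ip{\nabla\Phi(x_s)}{u_s}+\ip{\nabla\Phi(b_s)}{\nu_s}\Big)+\mathcal O(\theta(\tau)).
\end{equation}
Note that $\beta_sh_sa_s/\Delta_s=1-\theta$. We draw two consequences, valid for almost every large $\tau$.

First, let $\bar x\in S$, $v$ and $\Phi$ be as in Lemma \ref{tests}. For each $\varepsilon>0$ there is a ball about $\bar x$ such that, while $X(\tau)$ lies in it,
\begin{equation}\label{first}
\Big|\frac d{d\tau}\Phi(X(\tau))+\ip v{\nabla_Sf(\bar x)}\Big|\le\varepsilon+C\theta(\tau).
\end{equation}
The term with $\nu_s$ in \eqref{ito} vanishes here, because $(\nu_s,0)\in\D(b_s)$.

Second, suppose that $\bar x$ is not critical, and apply Corollary \ref{replace} to a descent field. By \eqref{descent}, near $\bar x$ the resulting $\Phi$ satisfies $\ip{\nabla\Phi(x_s)}{u_s}\ge a_s/2$ and $\ip{\nabla\Phi(b_s)}{\nu_s}\ge0$. So in some ball about $\bar x$,
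\begin{equation}\label{second}
\frac d{d\tau}\Phi(X(\tau))\le-\frac12+C\theta(\tau).
\end{equation}

For $\bar x\in S$, let $\mathbf\Phi_{\bar x}$ be the vector of the functions given by Lemma \ref{tests} for an orthonormal basis of $T_{\bar x}S$. Its restriction to $S$ is a $C^1$ chart near $\bar x$.

\smallskip
\emph{Step 1: $X$ is uniformly continuous.} Otherwise there are compact intervals $I_i$, moving to infinity, with $|I_i|\to0$ and $\diam X(I_i)\ge\eta>0$. Passing to a subsequence, assume that $X(I_i)$ converges to a compact set $K$ in the Hausdorff metric.

The finitely many sets $K\cap S$, $S\in\mathcal S$, are locally closed and cover $K$. One of them therefore has nonempty interior in $K$. So there are $\bar x\in K\cap S$ and a closed ball $U$ about $\bar x$, of radius less than $\eta/2$, with $K\cap U\subset S$. Shrink $U$ until $\mathbf\Phi_{\bar x}$ is injective on $S\cap U$ and \eqref{first} holds in $U$ for its components with $\varepsilon=1$.

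Choose $p_i,q_i\in I_i$ such that $X(p_i)\to\bar x$, $X(q_i)\in\partial U$, and $X$ stays in $U$ between these times. By \eqref{first},
\[
\|\mathbf\Phi_{\bar x}(X(q_i))-\mathbf\Phi_{\bar x}(X(p_i))\|\le C|I_i|\to0.
\]
An accumulation point of $X(q_i)$ thus lies in $S\cap\partial U$ and has the same image as $\bar x$. This contradicts injectivity.

\smallskip
\emph{Step 2: limit curves.} By Step 1, every sequence of shifts $X(T_i+\cdot)$ with $T_i\to\infty$ has a subsequence that converges locally uniformly to a continuous curve $\gamma:[0,\infty)\to\X$.

Suppose that $\gamma(\tau_0)=\bar x\in S$. Integrating \eqref{first} and using \eqref{theta}, we find that $\Phi\circ\gamma$ has right derivative $-\ip v{\nabla_Sf(\bar x)}$ at $\tau_0$. Now use the chart $\mathbf\Phi_{\bar x}$. As $\tau\downarrow\tau_0$ within $\gamma^{-1}(S)$,
\begin{align}
\gamma(\tau)-\gamma(\tau_0)&=-(\tau-\tau_0)\nabla_Sf(\bar x)+o(\tau-\tau_0),\label{velocity}\\
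f(\gamma(\tau))-f(\gamma(\tau_0))&=-(\tau-\tau_0)\|\nabla_Sf(\bar x)\|^2+o(\tau-\tau_0).\label{decrease}
\end{align}
By Lemma \ref{monotone}, $f\circ\gamma$ is nonincreasing.

Suppose that $f\circ\gamma$ is constant on $[0,T)$ for some $T>0$. Then \eqref{decrease} forces $\nabla_Sf(\gamma(\tau_0))=0$ at every $\tau_0<T$ that is not isolated from the right in its set $\gamma^{-1}(S)$. Apply Lemma \ref{monotone} and \eqref{velocity} to each coordinate of $\gamma$ and to its negative. It follows that $\gamma$ is constant on $[0,T)$. By \eqref{second} and \eqref{theta}, this is possible only if $\gamma(0)$ is critical.

\smallskip
\emph{Step 3: conclusion.} Suppose that $f(X(\tau))$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c$ not a critical value. There are intervals $[p_i,q_i]$, moving to infinity, on which $f\circ X\ge c$, with $f(X(p_i))=c$ and $f(X(q_i))=c'$. By Step 1, their lengths are at least some $T>0$. A limit $\gamma$ of the shifts $X(p_i+\cdot)$ then satisfies $f\circ\gamma\ge c=f(\gamma(0))$ on $[0,T)$. By Step 2, $f\circ\gamma$ is constant there and $c$ is a critical value, a contradiction.

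Hence $f(X(\tau))$ converges, and $f$ is constant along every limit curve. Each accumulation point of $(x_s)$ is the initial point of a limit curve, so it is critical.
\end{proof}

\begin{corollary}\label{littleo}
Run SGM without a margin, using either step size in \eqref{rules}. If $\|g_s\|=o(\sqrt s)$, then $f(x_s)$ converges and every accumulation point is critical.
\end{corollary}

\begin{proof}
Both rules give $h_s=\alpha_s\|g_s\|\le R/\sqrt s$. The growth assumption gives $\alpha_s\ge c/s$ for some $c>0$, and $h_s^2/\alpha_s=h_s\|g_s\|\to0$. These imply (G1) and (G2).
\end{proof}

\section{Subgradient Gliding Method without a Growth Condition}\label{automatic}

We now verify (G1) and (G2) in the setting of Theorem \ref{main}. The model case is $f(p,q)=p+\sqrt{|q|}$ with the potential $\frac12q^2\log_2(1/|q|)$. Near the valley, the gradient of this potential has a bounded inner product with $\nabla f$. A step of length $h$ across the valley gains about $\frac12h^2\log_2(1/h)$ in the second-order term. Since the potential is bounded, these gains must be offset by first-order terms, which are $\mathcal O(\alpha_s)$. The next theorem supplies such a potential in general.

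\begin{theorem}[Logarithmic potential]\label{potential}
There are $\Psi\in C^1(\R^n)$ and $C>0$ such that
\[
\Big|\ip{\nabla\Psi(x)}u-\log_2\frac1h\,\ip{x-y}u\Big|\le C\big(a+h\|u\|\big)
\]
for all $y\in\X$, $(u,a)\in\D(y)$, $0<h\le1$ and $x\in\R^n$ with $\|x-y\|\le h$.
\end{theorem}

\subsection{Construction of the Potential}

Fix the stratification given by Lemma \ref{adapt} for the manifolds in $\mathcal M$ and $\xi_M=f|_M$. For a tangent vector $v$ at $x\in M\in\mathcal M$, write $df_x(v)=\ip v{\nabla_Mf(x)}$. Put $df_x=0$ for $x\in Z\setminus\X$. Every Lipschitz tangent field $V$ then satisfies
\begin{equation}\label{bounded}
|df_x(V(x))|\le C\Lip(V).
\end{equation}
We first construct the required velocities on finite sets.

\begin{lemma}\label{finite}
Every set $F\subset Z$ of at most $2^N$ points carries a tangent field $v$ such that, for distinct $x,y\in F$,
\[
\Big\|v(x)-v(y)-\log_2\frac1{\|x-y\|}\,(x-y)\Big\|\le C\|x-y\|,
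\]
and $\|v(x)\|+|df_x(v(x))|\le C$ for all $x\in F$. The constant does not depend on $F$.
\end{lemma}

\begin{proof}
\textbf{Claim.} Let $Y$ be a bounded semialgebraic $C^1$ manifold, and let $\xi_1,\dots,\xi_r$ be positive semialgebraic $C^1$ functions on $Y$. Then each $y\in Y$ has a vector $v\in T_yY$ with
\begin{equation}\label{euler}
|d(\log\xi_i)_y(v)+\log\xi_i(y)|\le C\qquad(i=1,\dots,r).
\end{equation}

By linear algebra, it suffices to bound $H(y,\lambda)=\sum_i\lambda_i\log\xi_i(y)$ on the bounded semialgebraic set
\[
\mathcal N=\Big\{(y,\lambda)\in Y\times\R^r:\ \|\lambda\|=1,\ \sum_i\lambda_i\,d\xi_i/\xi_i=0\text{ on }T_yY\Big\}.
\]
Triangulate its closure compatibly with $\mathcal N$. Then $\mathcal N$ is a finite union of sets $\phi(\sigma)$, where $\sigma$ is an open simplex and $\phi$ is continuous and semialgebraic on $\overline\sigma$. Let $b$ be the barycenter of $\sigma$. For $p\in\sigma$, consider the path
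\[
(y(t),\lambda(t))=\phi((1-t)p+tb),\qquad 0\le t\le1.
\]
It is continuous and piecewise $C^1$. By the definition of $\mathcal N$, the derivative of $H$ along it is $\sum_i\dot\lambda_i\log\xi_i(y(t))$.

The set $(1-t)\overline\sigma+tb$ is a compact subset of $\sigma$ for $t>0$. The maximum of $\xi_i+1/\xi_i$ over its image is thus a finite, nonincreasing semialgebraic function of $t$. Hence $|\log\xi_i(y(t))|\le C\log(2/t)$, uniformly in $p$. Moreover, $\phi$ is H\"older continuous with some exponent $\vartheta>0$, and each $\lambda_i(t)$ has a number of monotonicity intervals that is bounded uniformly in $p$. The variation of $\lambda_i$ on $[2^{-j-1},2^{-j}]$ is therefore at most $C2^{-j\vartheta}$. Consequently
\[
|H(\phi(p))-H(\phi(b))|\le C\sum_{j\ge0}(j+1)2^{-j\vartheta}<\infty,
\]
which proves the claim.

\smallskip
Now let $Y$ be the manifold of tuples $(x^1,\dots,x^m)$ of distinct points in a given product of $m\le2^N$ strata. There are finitely many such products. Apply the claim to the distances $\|x^i-x^j\|$ and to the following bounded functions, each shifted by a constant so that it is at least $1$:
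\begin{itemize}
\item the coordinates of $x^i$;
\item the coordinates of $e_{ij}=(x^i-x^j)/\|x^i-x^j\|$;
\item the values $f(x^i)$, for those $x^i$ whose stratum lies in $\X$.
\end{itemize}
By \eqref{euler}, all these bounded functions have derivative $\mathcal O(1)$ along $v=(v^1,\dots,v^m)$. Differentiating $x^i-x^j=\|x^i-x^j\|e_{ij}$ gives
\[
v^i-v^j=\log\frac1{\|x^i-x^j\|}\,(x^i-x^j)+\mathcal O(\|x^i-x^j\|).
\]
Take $v(x^i)=v^i/\log2$.
\end{proof}

Next we split the identity matrix, at each scale $\rho_k=2^{-k}$ with $k\ge0$, into a Hessian and a tangent part.

\begin{lemma}\label{scale}
There are smooth functions $\psi_k$ on $\R^N$ with $\|\nabla^b\psi_k\|\le C\rho_k^{2-b}$ for $0\le b\le3$, and with the following property. For each $x\in Z$ there are numbers $\epsilon_k(x)\in(0,1)$ and matrix fields $B_{x,k}$ on $Z$ with tangent columns such that
\begin{equation}\label{split}
\sum_k\epsilon_k(x)\le C,\qquad \Lip(B_{x,k})\le\frac{C\epsilon_k(x)}{\rho_k},\qquad
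\|B_{x,k}(x)+\nabla^2\psi_k(x)-I\|\le C\epsilon_k(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\rho_k$. Take a smooth partition of unity $(\chi_i)$ on $\R^N$ with bounded overlap, such that $\chi_i$ is supported in the ball of radius $\rho$ about a point $w_i$ and $\|\nabla^b\chi_i\|\le C\rho^{-b}$. Let $U_i$ be the closed ball of radius $2\rho$ about $w_i$. If $U_i$ meets $Z$, choose $p_i\in U_i\cap E_l$ with $l$ as small as possible. Define
\[
\psi_k=\sum_{i:\,U_i\cap Z\ne\emptyset}\chi_i\,\omega_{p_i},\qquad \omega_p(y)=\tfrac12\|Q_p(y-p)\|^2.
\]
The derivative bounds follow at once.

Given $x\in Z$, let $l\ge0$ be the least index with $\delta_l(x)\le\rho$. Put $\epsilon=\epsilon_k(x)=\rho/\delta_{l-1}(x)<1$. For each fixed $l$, these numbers sum to at most $2$ over the relevant $k$. This proves the first bound in \eqref{split}. If $\epsilon>1/4$, take $B_{x,k}=0$; the other two bounds are then trivial.

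Suppose that $\epsilon\le1/4$. Choose $p\in E_l$ with $\|x-p\|\le\rho$, and take $B_{x,k}=B_p$. Since $\delta_{l-1}(p)\ge3\rho/(4\epsilon)$, \eqref{frame} gives
\[
\Lip(B_p)\le C\epsilon/\rho,\qquad\|B_p(x)-P_p\|\le C\epsilon.
\]
If $x$ lies in the support of $\chi_i$, then $U_i$ contains $p$ and misses $A_{l-1}$. Thus $p_i\in E_l$ and $\|p_i-p\|\le4\rho$. By Lemma \ref{flat},
\[
\|Q_{p_i}-Q_p\|\le C\epsilon,\qquad\|Q_p(p_i-p)\|\le C\epsilon\rho.
\]
It follows that $\|\nabla^b(\omega_{p_i}-\omega_p)(x)\|\le C\epsilon\rho^{2-b}$ for $b=0,1,2$. Near $x$ we have $\psi_k-\omega_p=\sum_i\chi_i(\omega_{p_i}-\omega_p)$. Hence $\|\nabla^2\psi_k(x)-Q_p\|\le C\epsilon$, and $P_p+Q_p=I$ gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{potential}]
Put $\Psi_0=\sum_{k\ge0}\psi_k$, which is a $C^1$ function. We correct it by a $C^{1,1}$ function so that its gradient becomes tangent.

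\smallskip
\emph{Step 1: correction on a finite set.} Let $F\subset Z$ have at most $m=2^N$ points, and take $v$ from Lemma \ref{finite}. For each $k$, join two points of $F$ if their distance is at most $\rho_k$. Call the connected components \emph{clusters}, and choose a representative in each. Let $c_k(x)$ and $D_k(x)$ be the representative and the diameter of the cluster of $x$, so that $D_k(x)\le m\rho_k$. As $k$ varies, $D_k(x)$ takes at most $m$ values. Therefore
\begin{equation}\label{sums}
\sum_k\frac{D_k(x)}{\rho_k}\le2m^2,\qquad \sum_k\epsilon_k(c_k(x))\le\sum_{c\in F}\sum_k\epsilon_k(c)\le C.
\end{equation}
For $x\in F$ and $c=c_k(x)$, define
\[
V_k(x)=B_{c,k}(x)(x-c),\qquad e_k(x)=x-c-\nabla\psi_k(x)-V_k(x).
\]
The vector $V_k(x)$ is tangent. By \eqref{split} and \eqref{bounded},
\begin{equation}\label{small}
\|V_k(x)\|+\|e_k(x)\|\le C\rho_k,\qquad |df_x(V_k(x))|\le C\epsilon_k(c).
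\end{equation}
If $x,y\in F$ and $\|x-y\|\le\rho_k$, then $x$ and $y$ have the same representative $c$, and
\begin{align*}
\nabla\psi_k(x)-\nabla\psi_k(y)&=\nabla^2\psi_k(c)(x-y)+\mathcal O\big(\|x-y\|D_k(x)/\rho_k\big),\\
V_k(x)-V_k(y)&=B_{c,k}(c)(x-y)+\mathcal O\big(\|x-y\|\epsilon_k(c)\big).
\end{align*}
By \eqref{split}, this gives
\[
\|e_k(x)-e_k(y)\|\le C\big(\epsilon_k(c)+D_k(x)/\rho_k\big)\|x-y\|.
\]
Sum these bounds using \eqref{sums}, and use \eqref{small} for the scales $\rho_k<\|x-y\|$. We conclude that $\sum_ke_k$ is $C$-Lipschitz on $F$.

Next put $\Lambda(x)=\sum_k(x-c_k(x))$. Each scale $\rho_k\ge\|x-y\|$ contributes exactly $x-y$ to $\Lambda(x)-\Lambda(y)$. The remaining scales contribute $\mathcal O(\|x-y\|)$ in total. By Lemma \ref{finite}, $v-\Lambda$ is $C$-Lipschitz on $F$. Hence so is
\[
w=v-\sum_kV_k-\nabla\Psi_0=(v-\Lambda)+\sum_ke_k.
\]
By \eqref{sums} and \eqref{small}, $w(x)$ belongs to the compact convex set
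\[
\Gamma(x)=\big\{w:\ \|w\|\le C_1,\ \ w+\nabla\Psi_0(x)\text{ is tangent at }x,\ \ |df_x(w+\nabla\Psi_0(x))|\le C_1\big\},
\]
where $C_1$ does not depend on $F$.

\smallskip
\emph{Step 2: global correction.} By (T5), $\Gamma$ has a Lipschitz selection $W$ on $Z$. Theorem \ref{helmholtz} gives $\Phi\in C^{1,1}$ such that $W-\nabla\Phi$ is tangent. Put $\Psi=\Psi_0+\Phi$. Then
\[
\nabla\Psi=(W+\nabla\Psi_0)-(W-\nabla\Phi)
\]
is tangent on $Z$, and $df(\nabla\Psi)$ is bounded by \eqref{bounded}. Thus
\begin{equation}\label{aty}
|\ip{\nabla\Psi(y)}u|\le Ca\qquad\big(y\in\X,\ (u,a)\in\D(y)\big).
\end{equation}

\smallskip
\emph{Step 3: the estimate.} For $\|x-y\|\le h\le1$, the derivative bounds on $\psi_k$ give
\[
\nabla\Psi(x)-\nabla\Psi(y)=\sum_{\rho_k\ge h}\nabla^2\psi_k(y)(x-y)+\mathcal O(h).
\]
Apply \eqref{bounded} to the columns of $B_{y,k}$. This yields $\|B_{y,k}(y)^Tu\|\le Ca\epsilon_k(y)/\rho_k$. Transposing the last bound in \eqref{split}, we get
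\[
\|\nabla^2\psi_k(y)u-u\|\le C\epsilon_k(y)\big(\|u\|+a/\rho_k\big).
\]
There are $\log_2(1/h)+\mathcal O(1)$ scales with $\rho_k\ge h$, so
\[
\sum_{\rho_k\ge h}\nabla^2\psi_k(y)u=\log_2\frac1h\,u+\mathcal O\big(\|u\|+a/h\big).
\]
Combine this with the expansion of $\nabla\Psi$ and \eqref{aty}, and restrict $\Psi$ to $\R^n$.
\end{proof}

\subsection{The Growth Bound and the Main Theorem}

\begin{theorem}\label{energy}
Let $(x_s)$ be a run of \eqref{method} with $h_s\to0$. Suppose that $\dist(x_s,\partial\X)\ge\sigma h_s$ for some $\sigma>0$ and all large $s$. Then there are $C$ and $s_0$ such that
\begin{equation}\label{energyineq}
\sum_{s=m}^th_s^2\log\frac1{h_s}\le C\Big(1+\sum_{s=m}^t\alpha_s\Big)\qquad(t\ge m\ge s_0).
\end{equation}
\end{theorem}

\begin{proof}
Let $s$ be large, $h=(1+\kappa\diam\X)h_s$ and $\ell=\log_2(1/h)$. For $0\le\lambda\le\beta_s$, the point $x=x_s+\lambda d_s$ lies within distance $h$ of both $x_s$ and $b_s$. Apply Theorem \ref{potential} to $(u_s,a_s)\in\D(x_s)$ and to $(\nu_s,0)\in\D(b_s)$. By \eqref{step},
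\begin{align*}
\ip{\nabla\Psi(x)}{d_s}
&=-\ell\big(h_s\ip{\lambda d_s}{u_s}+\ip{x_s+\lambda d_s-b_s}{\nu_s}\big)+\mathcal O(\alpha_s+h_s^2)\\
&=\ell\big(\lambda\|d_s\|^2+\ip{b_s-x_s}{\nu_s}\big)+\mathcal O(\alpha_s+h_s^2).
\end{align*}
The ball of radius $\sigma h_s$ about $x_s$ lies in $\X$, and $\nu_s\in N_\X(b_s)$. Hence $\ip{b_s-x_s}{\nu_s}\ge\sigma h_s\|\nu_s\|$. Integration over $\lambda$ gives
\[
\Psi(x_{s+1})-\Psi(x_s)\ge\ell\Big(\frac{\beta^2}2\|d_s\|^2+\beta\sigma h_s\|\nu_s\|\Big)-C(\alpha_s+h_s^2).
\]
Since $\|d_s\|+\|\nu_s\|\ge h_s$, the bracket is at least a positive multiple of $h_s^2$. As $\ell\to\infty$, the error $Ch_s^2$ is absorbed for large $s$. So, for some $c>0$,
\[
\Psi(x_{s+1})-\Psi(x_s)\ge ch_s^2\log(1/h_s)-C\alpha_s.
\]
Sum over $s$ and use that $\Psi$ is bounded on $\X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In case (a), $x_s\in\X_s$ implies $\dist(x_s,\partial\X)\ge\kappa h_s\dist(x_1,\partial\X)$. In case (b), take for $\X$ a closed ball that contains all iterates at distance at least $1$ from its boundary. The run is then a run of \eqref{method} with $\kappa=0$ and $\beta_s=1$.

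Thus \eqref{energyineq} holds in both cases. It gives (G1) because $\sum_sh_s^2\log(1/h_s)=\infty$, and it gives (G2) because $\log(1/h_s)\to\infty$. Theorem \ref{conditional} applies.
\end{proof}

\begin{corollary}
In either case of Theorem \ref{main}, the step lengths $h_s=R/\sqrt s$ give
\[
\Big(\frac1t\sum_{s=t+1}^{2t}\frac1{\|g_s\|}\Big)^{-1}=\mathcal O\Big(\frac{\sqrt t}{\log t}\Big).
\]
\end{corollary}

\begin{proof}
Apply \eqref{energyineq} to the block $t<s\le2t$. Its left side is at least a positive multiple of $\log t$ for large $t$, and $\alpha_s\le R/(\sqrt t\,\|g_s\|)$ on this block.
\end{proof}

\begin{remark}
For $h_s=Rs^{-\gamma}$ with $\gamma>0$, Theorems \ref{main} and \ref{short} give a complete answer. The conclusion of Theorem \ref{main}(b) holds for all continuous semialgebraic functions if and only if $\gamma\le1/2$. The square-summable power steps that are customary for Lipschitz functions are exactly those that can fail.
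\end{remark}

\section{Discussion of the Notion of Criticality}\label{discussion}

By \eqref{descent}, every Clarke critical point is critical. Theorems \ref{clarke} and \ref{main} show that the converse can fail. It does hold at directionally Lipschitz points, in the following sense.

\begin{theorem}
Suppose that some $w\in\R^n$ satisfies $\ip wv>0$ for all nonzero $v\in\partial^\infty f(\bar x)$. Then $\bar x$ is critical if and only if $0\in\partial^cf(\bar x)$. The hypothesis holds if $f$ is convex, or is Lipschitz on $\X$ near $\bar x$.
\end{theorem}

\begin{proof}
Let $0\notin\partial^cf(\bar x)$. By separation there is $w'$ with $\ip{w'}\cdot\ge3$ on $\partial f(\bar x)$ and $\ip{w'}\cdot\ge0$ on $\partial^\infty f(\bar x)$; take $w'=0$ if $\partial f(\bar x)$ is empty. The directions of unbounded sequences in $\partial f(\bar x)$ accumulate in $\partial^\infty f(\bar x)$, so $\ip w\cdot$ is bounded below on $\partial f(\bar x)$. For small $\varepsilon>0$, the vector $W=w'+\varepsilon w$ therefore satisfies
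\[
\ip W\cdot\ge2\ \text{ on }\partial f(\bar x),\qquad \ip W\cdot>0\ \text{ on }\partial^\infty f(\bar x)\setminus\{0\}.
\]
Suppose that $x^i\to\bar x$ in $\X$, $g^i\in\partial f(x^i)$ and $\ip W{g^i}<1$. A bounded subsequence of $(g^i)$ contradicts the first inequality. An unbounded one contradicts the second, after normalization. So the constant $W$ is a descent field.

In the two special cases, $\partial^\infty f(\bar x)=N_\X(\bar x)$. We can then take $w=\bar x-x_1$, since $x_1$ is an interior point.
\end{proof}

\textbf{Open question:} Theorem \ref{main} assumes $\sum_sh_s^2\log(1/h_s)=\infty$, while Theorem \ref{short} only shows that $\sum_sh_s^r=\infty$ is necessary for every $0<r<2$. Is the latter condition sufficient when $h_s\to0$? It is also open whether Theorem \ref{main} extends to functions defined using $\exp$ and $\log$, for which Lipschitz stratifications need not exist.

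\section{Conclusions}

For semialgebraic objectives, normalized subgradient steps of length $R/\sqrt s$ need only continuity of the function. Along bounded unconstrained runs, and along gliding runs with a margin, the values converge and all accumulation points are critical in the sense of Definition \ref{critical}. The growth threshold $o(\sqrt s)$ from the convex theory of SGM remains sufficient in this nonconvex class. In the two settings above it also holds automatically in harmonic mean. The results are asymptotic: we claim neither a rate for the objective values nor convergence of the whole sequence of iterates.

\end{document}
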